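\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\TM}{\mathrm{TM}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sharp Expansion and Stability Analysis for\\ Robust Aggregation in Distributed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An average never moves farther than the inputs it is computed from, and stability analysis of distributed learning relies on this fact. Ghazi, Kumar, Liu and Manurangsi left open whether a robust aggregation rule can have the same property in the Euclidean norm. In this paper, we determine how close a robust rule can come. Among all rules that tolerate $B$ corrupted inputs out of $N$, the best Lipschitz constant is $1+\Theta(B/N)$, for every $B<N/2$ and every dimension at least two. This expansion creates a threshold for robust gradient descent. Below a condition number of order $N/B$, the trimmed mean is as stable as averaging, up to a constant factor. Above it, for every translation equivariant robust rule, one training sample can move the model by an amount that does not decrease with the sample size. We then show that local proximal steps remove the threshold. Under data poisoning, the resulting method is within a factor of two of the best possible stability and within a factor of four of the best possible squared distance to the minimizer. Its generalization error vanishes with the sample size and does not depend on the data heterogeneity.
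\end{abstract}

\begin{IEEEkeywords}
Distributed learning, robust aggregation, Lipschitz constant, algorithmic stability, data poisoning
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{n} distributed learning, a group of agents trains one model by repeatedly combining locally computed vectors. If these vectors are averaged, a single faulty or malicious agent, called a Byzantine agent, can dictate the result. The usual defense is a robust aggregation rule, such as the coordinate-wise median, the trimmed mean \cite{yin} or centered clipping \cite{cc}. With a suitable rule, the optimization error matches the lower bound imposed by the heterogeneity of the data \cite{bucketing,nnm}.

\noindent\textbf{Stability.}
Averaging has a second virtue: if every input moves by at most $\Delta$, so does the output. Together with the non-expansiveness of a convex gradient step, this makes the trained model insensitive to any single sample. Such stability yields generalization bounds \cite{bousquet,ssss,hardt,lei} and fast private algorithms \cite{fkt}.

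The loss of this property under robust aggregation has been met in two lines of work. In private optimization, Lowy, Liu and Asi \cite{lla} identify the instability of outlier removal as an obstacle. Ghazi, Kumar, Liu and Manurangsi \cite{ghazi} circumvent it in the $\ell_\infty$ norm with $1$-Lipschitz robust statistics, and leave open whether such statistics exist in the Euclidean norm. The classical candidates do not qualify. The geometric median is not Lipschitz, and the known constants for the coordinate-wise and projection medians grow like $\sqrt d$ in dimension $d$ \cite{durocher,basu}.

In robust learning, the stability bounds of \cite{yeling,source} contain a term that survives as the sample size grows. Boudou, Le Bars, Gupta and Bellet \cite{boudou25} find such a term even under data poisoning, where the attackers corrupt their data but follow the protocol. It is of order $B/N$ for $B$ attackers among $N$ agents, and they prove it tight for one particular rule. Their later work \cite{boudou26} studies the conflict between convex learning and non-affine aggregation in general. We claim no priority for the qualitative fact that a non-affine rule can destroy non-expansiveness. Our concern is the quantitative question, taken over all robust rules and all algorithms:

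\begin{center}
\textbf{\textit{How much must a robust aggregation rule expand perturbations,\\ and how much stability must robust learning give up?}}
\end{center}

Our starting point is the analysis of Ye, Sun and Ling \cite{source}. Following \cite{wu}, they write a robust rule as a virtual weighted average plus a remainder. The average transmits perturbations without amplifying them. The remainder is charged to the disagreement among the agents, which they control through noise and heterogeneity instead of a bound on the gradients. They pay for the remainder separately in each of the two runs being compared. We apply the same split to the \emph{difference} of the two runs, and ask how far an increment of the output can be from a weighted average of the increments of the inputs. This one quantity gives both our lower bounds and our algorithm.

\subsection{Contributions}
\begin{itemize}[leftmargin=*]
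\item \textbf{Optimal Expansion of Robust Aggregation:} For every $d\ge2$ and $1\le B<N/2$, the smallest Lipschitz constant of a robust rule is $1+\Theta(B/N)$. Hence the statistics sought in \cite{ghazi} do not exist, although a dimension-free constant is attainable at the maximal breakdown point.
\item \textbf{Stability Threshold for Robust Gradient Descent:} Once the condition number exceeds a constant times $N/B$, every translation equivariant robust rule incurs an instability of order $B/N$ at every sample size. The term found in \cite{boudou25} therefore cannot be removed by a better rule. Both the size of this term and the location of the threshold are tight up to constants when $B\le N/4$.
\item \textbf{Optimal Stability through Local Steps:} The term can be removed by a different algorithm. Local proximal steps followed by the trimmed mean attain the optimal stability under data poisoning together with the optimal distance to the minimizer, up to small constants and without smoothness. The stability bound extends to all attacks that are Lipschitz functions of the honest messages.
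\end{itemize}

\subsection{Paper Organization}
Section \ref{sec-ps} states the problem, Section \ref{sec-alg} describes the algorithms, and Section \ref{sec-pre} collects the assumptions and the stability tools. Section \ref{sec-exp} determines the expansion of robust rules. Sections \ref{sec-gd} and \ref{sec-prox} analyze gradient descent and the proximal method, and Section \ref{sec-con} concludes. All proofs are in the appendices.

\section{Problem Statement}\label{sec-ps}

\subsection{Problem Setups}
A server communicates with $N$ agents. At most $B$ of them are Byzantine, where $1\le B<N/2$. The others form an unknown set $\cH$ of size $H\ge N-B$. Throughout,
\[
\alpha:=\frac BN,\qquad \nu:=\frac{B}{N-2B}.
\]
Agent $n$ holds a dataset $\cS_n=(\xi_{n,1},\dots,\xi_{n,Z})$ with empirical loss $F_{\cS_n}(x)=\frac1Z\sum_z f(x;\xi_{n,z})$, $x\in\R^d$. The samples of an honest agent $n$ are drawn independently from a distribution $\mathcal D_n$ on a set $\Xi_n$. With $\cS$ denoting the honest data, the empirical and population losses are
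\[
F_\cS(x)=\frac1H\sum_{n\in\cH}F_{\cS_n}(x),\qquad F(x)=\frac1H\sum_{n\in\cH}\E_{\xi\sim\mathcal D_n}f(x;\xi).
\]
We write $x_\cS^*$ and $F_\cS^*$ for the minimizer and the minimum of $F_\cS$. All norms are Euclidean, and all expectations that appear are assumed finite.

An aggregation rule $\A$ maps $Y=(y_1,\dots,y_N)\in(\R^d)^N$ to $\R^d$. For $x\in\R^d$, the tuple $Y+x$ has entries $y_n+x$.

\begin{definition}[Robust Rule]\label{def-rob}
A rule $\A$ is $B$-robust if (i) $\A(Y+x)=\A(Y)+x$ for all $Y$ and $x$; and (ii) there is $R<\infty$ such that $\|\A(Y)\|\le R$ whenever at most $B$ entries of $Y$ are nonzero.
\end{definition}

Condition (ii) only says that $B$ inputs cannot drag the output to infinity when all the others agree. It holds with $R=0$ for every rule whose error is bounded by a multiple of the spread of the honest inputs, as in \cite{wu,nnm}. We require neither continuity nor symmetry.

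\subsection{Goal of Analysis}
The expansion constant of a rule and its optimal value are
\[
\Lambda(\A):=\sup_{Y\ne Y'}\frac{\|\A(Y)-\A(Y')\|}{\max_n\|y_n-y'_n\|},\qquad \Lambda^*:=\inf\{\Lambda(\A):\A\text{ is $B$-robust}\}.
\]
Our first goal is to determine $\Lambda^*$. The second concerns a learning algorithm $\cL$ with output $\cL(\cS)$. Since $\E F_\cS^*\le\min F$,
\begin{equation}\label{eq-dec}
\E F(\cL(\cS))-\min F\le\underbrace{\E[F(\cL(\cS))-F_\cS(\cL(\cS))]}_{\text{generalization error}}+\underbrace{\E[F_\cS(\cL(\cS))-F^*_\cS]}_{\text{optimization error}}.
\end{equation}
Stability controls the first term and robustness controls the second. We ask whether both can be optimal at once.

\section{Robust Distributed Learning Algorithms}\label{sec-alg}

\subsection{Robust Gradient Descent}
Given a rule $\A$ and step sizes $\eta_k>0$, the standard method iterates
\begin{equation}\label{eq-gd}
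x^{k+1}=x^k-\eta_k\,\A\big(\nabla F_{\cS_1}(x^k),\dots,\nabla F_{\cS_N}(x^k)\big).
\end{equation}
One choice of $\A$ is the trimmed mean $\TM$. In each coordinate, it discards the $B$ largest and the $B$ smallest values and averages the other $N-2B$.

\subsection{Robust Proximal Method}
Let $\prox_{\lambda G}(x)$ be the minimizer of $G(\cdot)+\frac1{2\lambda}\|\cdot-x\|^2$. Algorithm \ref{alg} combines the local step of FedProx \cite{fedprox} with the trimmed mean. Both ingredients are classical, and what matters is the length of the local step. For a parameter $c\ge1$, we set
\begin{equation}\label{eq-lam}
\lambda:=\frac{2c\nu}{\mu},\qquad \lambda_k:=\lambda\ \ (k\le K),\qquad \lambda_{K+j}:=2^{1-(3/2)^j}\lambda\ \ (j\ge0),
\end{equation}
where $\mu$ is the strong convexity constant. The basic method has $J=0$. The last $J$ rounds serve only to turn a bound on the distance into a bound on the function value.

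\begin{algorithm}[h]
\caption{Robust Proximal Method}\label{alg}
\textbf{Input:} initialization $x^0$; integers $K\ge1$ and $J\ge0$; parameters $\lambda_k$ from \eqref{eq-lam}
\begin{algorithmic}[1]
\For{$k=0,\dots,K+J-1$}
\State The server broadcasts $x^k$
\State Each honest agent $n$ sends $y_n^k=u_n^k:=\prox_{\lambda_kF_{\cS_n}}(x^k)$
\State Each Byzantine agent $n$ sends a vector $y_n^k$ of its choice
\State The server sets $x^{k+1}=\TM(y_1^k,\dots,y_N^k)$
\EndFor
\State \Return $x^{K+J}$
\end{algorithmic}
\end{algorithm}

Our optimization bounds hold for arbitrary Byzantine messages. A stability bound compares two runs, so it must account for how the attack reacts to a change in the honest messages.

\begin{definition}[Gain and Influence of an Attack]\label{def-att}
Let the Byzantine agents hold arbitrary datasets, and let $U=(u_1^k,\dots,u_N^k)$ collect the messages that the protocol prescribes for all $N$ datasets. Suppose that Byzantine agent $j$ sends $\Phi_j^k(U)$. These datasets and maps may be random, but are independent of $\cS$. The attack has gain $c\ge1$ and influences $(\pi_n)_{n\in\cH}$ if every $\Phi_j^k$ is $c$-Lipschitz for the distance $\max_n\|u_n-u_n'\|$, and is $\pi_n$-Lipschitz in the single argument $u_n$ for each $n\in\cH$. We write $\bar\pi=\frac1H\sum_{n\in\cH}\pi_n$.
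\end{definition}

Data poisoning is the case $\Phi^k_j(U)=u_j$, with $c=1$ and $\bar\pi=0$. The definition also covers the four attacks tested in \cite{source}. Sending Gaussian vectors has $c=1$ and $\bar\pi=0$. Flipping the sign of the honest mean, or duplicating a fixed honest agent, has $c=1$ and $\bar\pi=1/H$. Adding $r$ coordinate-wise standard deviations to the honest mean \cite{alie}, for a fixed $r\geq0$, has $c=1+r$ and $\bar\pi=1/H+r/\sqrt H$.

\section{Preliminaries}\label{sec-pre}

\subsection{Assumptions}
\begin{assumption}[Strong Convexity]\label{a-sc}
For every sample $\xi$, honest or not, $f(\cdot;\xi)$ is $\mu$-strongly convex on $\R^d$.
\end{assumption}
\begin{assumption}[Bounded Sample Noise]\label{a-noise}
For $n\in\cH$ and $\xi,\xi'\in\Xi_n$, the function $f(\cdot;\xi)-f(\cdot;\xi')$ is $\sigma$-Lipschitz.
\end{assumption}
\begin{assumption}[Bounded Heterogeneity]\label{a-het}
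For every $x$ and $g\in\partial F_\cS(x)$, there are $g_n\in\partial F_{\cS_n}(x)$ such that $\frac1H\sum_{n\in\cH}\|g_n-g\|^2\le\delta^2$.
\end{assumption}
\begin{assumption}[Smoothness]\label{a-sm}
For every sample $\xi$, the gradient of $f(\cdot;\xi)$ is $L$-Lipschitz.
\end{assumption}

As in \cite{source}, the gradients themselves need not be bounded. A convex $G$-Lipschitz loss plus the regularizer $\frac\mu2\|x\|^2$ satisfies Assumptions \ref{a-sc} and \ref{a-noise} with $\sigma=2G$. Assumption \ref{a-sm} is used only where it is mentioned.

\subsection{Stability and Generalization Error}
Let $\cS^{(n,z)}$ be $\cS$ with $\xi_{n,z}$ replaced by $\xi'_{n,z}\in\Xi_n$. The runs on $\cS$ and $\cS^{(n,z)}$ face the same attack.

\begin{definition}[Stability \cite{bousquet,lei,source}]
The uniform stability of $\cL$ is the supremum of $\E\|\cL(\cS)-\cL(\cS^{(n,z)})\|$ over all such pairs of datasets, with the expectation taken over any internal randomness. The on-average stability is $\frac1{HZ}\sum_{n\in\cH}\sum_z\E\|\cL(\cS)-\cL(\cS^{(n,z)})\|$, where $\cS$ is random and $\xi'_{n,z}$ is an independent copy of $\xi_{n,z}$.
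\end{definition}

The next lemma is the usual replace-one argument \cite{ssss}, in a symmetric form that needs no bound on the gradients.

\begin{lemma}[Generalization Error through On-average Stability]\label{l-gen}
Under Assumption \ref{a-noise}, an algorithm with on-average stability $\epsilon$ has generalization error at most $\sigma\epsilon/2$ in absolute value.
\end{lemma}

\section{Expansion Analysis for Robust Aggregation Rules}\label{sec-exp}

\subsection{Reversal of Perturbations}
If all inputs of a weighted average move into an open half-space of directions, the output moves into it too. Every robust rule violates this by a margin of order $\alpha$.

\begin{theorem}[Reversal]\label{t-rev}
Let $d\ge2$, let $\A$ be $B$-robust, and set $\theta=\alpha/1600$. There exist $D>0$, a tuple $Y$ of diameter at most $4D$, and a tuple $V=(v_1,\dots,v_N)$ such that $w:=\A(Y+V)-\A(Y)$ satisfies
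\begin{equation}\label{eq-rev}
0<\|v_n\|\le D\quad\text{and}\quad\ip{v_n}{w}\le-\theta D\|v_n\|\qquad\text{for all }n.
\end{equation}
\end{theorem}

The proof assigns a virtual weight $W_k$ to a group of $k$ agents, namely the fraction of the group's displacement that the output follows. Robustness gives groups of size $B$ almost no weight, while $W_N=1$. In the absence of a reversal, moving two groups in orthogonal directions shows that the weights are nearly subadditive. The errors are summable over dyadic group sizes, so no logarithmic factor is lost.

\subsection{Optimal Expansion Constant}
\begin{theorem}[Optimal Expansion]\label{t-exp}
If $d=1$, then $\Lambda^*=1$. If $d\ge2$, then
\[
1+\frac{\alpha}{800}\le\Lambda^*\le\min\big\{\sqrt{1+2\nu},\,129\big\}\le1+512\,\alpha .
\]
\end{theorem}

The bound $\sqrt{1+2\nu}$ comes from the trimmed mean and is elementary. The bound $129$ comes from a rotation and scale equivariant rule that tolerates every $B<N/2$. We have not optimized the constants.

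\begin{remark}
The lower bound does not need translation equivariance. Suppose that $\Lambda(\A)<\infty$, and that $\|\A(Y)-x\|\le R$ whenever $N-B$ entries of $Y$ equal $x$. Let $\A_j(Y)=\E[\A(Y+x)-x]$, with $x$ uniform in the ball of radius $j$. The integrand has norm at most $R+\Lambda(\A)\max_n\|y_n\|$, and $\Lambda(\A_j)\le\Lambda(\A)$. By the Arzel\`a--Ascoli theorem, a subsequence converges pointwise. The limit satisfies Definition \ref{def-rob}(ii). It also satisfies (i), because for fixed $h$ the total variation distance between $x$ and $x+h$ tends to zero. Hence $\Lambda(\A)\ge1+\alpha/800$. The statistics sought in \cite{ghazi} return $x$ whenever a majority of the inputs equal $x$, so none of them is $1$-Lipschitz in the Euclidean norm when $d\ge2$ and $N\ge3$.
\end{remark}

\section{Stability Analysis for Robust Gradient Descent}\label{sec-gd}

A gradient step contracts by the factor $1-\mu/L$, while a robust rule can expand by $1+\Omega(\alpha)$. The next theorem shows that the comparison of these two factors decides stability.

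\begin{theorem}[Stability Threshold of Robust Gradient Descent]\label{t-gd}\hfill
\begin{enumerate}[label=(\roman*)]
\item Let Assumptions \ref{a-sc}, \ref{a-noise} and \ref{a-sm} hold with $L/\mu\le\frac{N-2B}{2B}$. Under data poisoning, every iterate of \eqref{eq-gd} with $\A=\TM$ and $\eta_k=1/L$ has uniform stability at most $\frac{2\sigma}{\mu(N-2B)Z}$.
\item Let $d\ge2$ and $L/\mu\ge1+6400N/B$. Fix any $B$-robust rule $\A$ and any $x^0$. There are $\sigma>0$ and a finite family of $\mu$-strongly convex, $L$-smooth losses, any two of which differ by a $\sigma$-Lipschitz function, with the following property. For every $Z\ge1$ and all step sizes with $0<\eta_k\le1/\mu$ and $\sum_k\eta_k=\infty$, there are two datasets differing in one sample whose iterates \eqref{eq-gd} satisfy
\[
\liminf_{k\to\infty}\|x^k-x'^k\|\ge\frac{1}{38400}\cdot\frac BN\cdot\frac\sigma\mu .
\]
\end{enumerate}
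\end{theorem}

No agent misbehaves in part (ii). The rule itself gives a strongly convex problem two attracting points, and a single sample can decide whether the iterates reach a given one of them. This is a lower bound on stability, not on the generalization error.

\begin{remark}
The order in part (ii) is tight. Consider the $B$-robust rule that averages a subset of $N-B$ inputs of least diameter, with ties broken by index. When all losses differ by $\sigma$-Lipschitz functions, its output is within $\alpha\sigma$ of the mean gradient. For $\eta_k\le1/L$, the distance $a_k=\|x^k-x'^k\|$ thus satisfies $a_{k+1}\le(1-\eta_k\mu)a_k+\eta_k\sigma(2\alpha+\frac1{NZ})$. Hence $a_k\le\frac\sigma\mu(2\alpha+\frac1{NZ})$, in agreement with \cite{boudou25}.
\end{remark}

\section{Generalization Error Analysis for the Robust Proximal Method}\label{sec-prox}

A proximal step contracts by $q:=1/(1+\lambda\mu)$, whatever the condition number. Taking $\lambda\mu$ of order $\nu$ absorbs the expansion. Longer local steps also let the agents drift apart, at a cost of order $\lambda\delta^2$. For our choice this cost is of order $\nu\delta^2/\mu$, which the Byzantine agents can force on any algorithm anyway.

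\subsection{Stability of the Robust Proximal Method}
\begin{theorem}[Stability]\label{t-stab}
Let Assumptions \ref{a-sc} and \ref{a-noise} hold, and let the attack have gain $c$ and influences $\pi_n$. For all $K$ and $J$ and every pair $\cS,\cS^{(n,z)}$, Algorithm \ref{alg} satisfies
\[
\|\cL(\cS)-\cL(\cS^{(n,z)})\|\le(1+c\nu)^J\,\frac{2(1+B\pi_n)\,\sigma}{\mu(N-2B)Z}.
\]
\end{theorem}

Under data poisoning with $J=0$, the bound is $\frac{2\sigma}{\mu(N-2B)Z}$. It depends on neither the number of rounds, the dimension nor the heterogeneity.

\subsection{Optimization Error of the Robust Proximal Method}
\begin{theorem}[Optimization Error]\label{t-opt}
Let Assumptions \ref{a-sc} and \ref{a-het} hold, and set $\Delta_0=F_\cS(x^0)-F_\cS^*$. For arbitrary Byzantine messages,
\begin{equation}\label{eq-dist}
\|x^K-x_\cS^*\|^2\le\frac{2q^{K-1}\Delta_0}{\mu}+\frac{2(1+c)\nu\delta^2}{\mu^2}.
\end{equation}
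Suppose further that Assumption \ref{a-sm} holds, that $B\le N/3$, and that $J\ge0$ is the least integer with $\lambda_{K+J}L\le1$. Then $J=O(\log\log(4+c\nu L/\mu))$ and
\begin{equation}\label{eq-val}
F_\cS(x^{K+J})-F_\cS^*\le3q^K\Delta_0+\frac{51\,c\,\nu\delta^2}{\mu}.
\end{equation}
\end{theorem}

Since $q=1/(1+2c\nu)$, the initial error shrinks by a factor $\varepsilon$ within $O(\frac NB\log\frac1\varepsilon)$ rounds.

\subsection{Generalization Error of the Robust Proximal Method}
\begin{theorem}[Generalization Error]\label{t-gen}
Under the conditions of Theorem \ref{t-stab},
\[
\big|\E[F(\cL(\cS))-F_\cS(\cL(\cS))]\big|\le(1+c\nu)^J\,\frac{(1+B\bar\pi)\,\sigma^2}{\mu(N-2B)Z}.
\]
\end{theorem}

Averaging over the agents, as advocated in \cite{source}, matters here. When the attackers duplicate one agent, that agent has $\pi_n=1$, and the uniform bound is of order $\nu/Z$. Yet $B\bar\pi\le1$, so the generalization error remains of order $1/((N-2B)Z)$. Through \eqref{eq-dec}, Theorem \ref{t-gen} and \eqref{eq-val} together bound the excess population loss. The last $J$ rounds cost the factor $(1+c\nu)^J\le e^{c\nu J}$, and we do not know whether it can be avoided.

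\subsection{Optimality and Comparisons with Existing Analysis}
The following bounds hold even for algorithms that see all $N$ datasets. Part (i) is the known indistinguishability argument \cite{bucketing,nnm}, repeated here to compare the constants.

\begin{theorem}[Limits of Arbitrary Algorithms]\label{t-low}
Consider any possibly randomized algorithm under data poisoning.
\begin{enumerate}[label=(\roman*)]
\item Some instance satisfying Assumptions \ref{a-sc} and \ref{a-het} has $\E\|\cL(\cS)-x_\cS^*\|^2\ge\nu\delta^2/\mu^2$, and hence optimization error at least $\nu\delta^2/(2\mu)$.
\item There is a loss satisfying Assumptions \ref{a-sc} and \ref{a-noise} for which the following holds. If $\E\|\cL(\cS)-x_\cS^*\|\le\varepsilon$ whenever all honest samples are identical, then the uniform stability is at least $\frac{\sigma/\mu-2\varepsilon}{(N-2B)Z}$.
\end{enumerate}
\end{theorem}

With $c=1$, $J=0$ and $K\to\infty$, Algorithm \ref{alg} is within a factor of four of (i) and a factor of two of (ii), for every $B<N/2$. Table \ref{tab} summarizes the results. The bounds of \cite{yeling,source} allow sparse networks and attacks of unbounded gain, which Theorem \ref{t-stab} does not.

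\begin{table}[h]
\centering
\caption{Stability of robust learning with strongly convex losses.}\label{tab}
\begin{tabular}{llll}
\hline
 & Method & Attack & Stability\\ \hline
\cite{yeling,source} & Decentralized SGD & Arbitrary & Upper bound has a term independent of $Z$\\
\cite{boudou25} & Gradient descent, one rule & Poisoning & Tight additive term of order $B/N$\\
Theorem \ref{t-gd}(ii) & Gradient descent, every robust rule, $L/\mu\gtrsim N/B$ & None & $\Omega\big(\frac{B\sigma}{N\mu}\big)$\\[2pt]
Theorem \ref{t-gd}(i) & Gradient descent, $\TM$, $L/\mu\le\frac1{2\nu}$ & Poisoning & $\le\frac{2\sigma}{\mu(N-2B)Z}$\\[2pt]
Theorem \ref{t-stab} & Algorithm \ref{alg} with $J=0$, no smoothness & Poisoning & $\le\frac{2\sigma}{\mu(N-2B)Z}$\\[2pt]
Theorem \ref{t-low}(ii) & Any algorithm with $\varepsilon=0$ & Poisoning & $\ge\frac{\sigma}{\mu(N-2B)Z}$\\[2pt] \hline
\end{tabular}
\end{table}

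\section{Conclusions}\label{sec-con}
In dimension two or more, robust aggregation must expand some perturbations by $1+\Omega(B/N)$, and this order is attainable. For gradient descent on ill-conditioned losses, the expansion causes an instability that no robust rule and no amount of data can remove. Local steps of the right length absorb it at the cost of a constant factor in accuracy. Under data poisoning, the only unavoidable loss of stability is therefore the replacement of $N$ by $N-2B$. The exact value of $\Lambda^*$ and the optimal stability on sparse networks remain open.

\appendices

\section{Proof of Theorem \ref{t-rev}}
Let $e_1,e_2$ be the first two coordinate vectors. For $t>0$, call $(Y^0,Y^1,h)$ a \emph{$t$-move} if $Y^0\ne Y^1$, all entries of both tuples lie in $\{0,\pm te_1,\pm te_2\}$, and $y_n^1-y_n^0\in\{0,h\}$ for every $n$. Its \emph{response} is $a=\A(Y^1)-\A(Y^0)$. For a weighted average, the response lies on the segment from $0$ to $h$. Steps 1--3 show that, for large $t$, some $t$-move has
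\begin{equation}\label{eq-wit}
\big(\|a\|+\|h-a\|\big)^2>(1+2\gamma)\|h\|^2,\qquad\gamma:=\alpha/198 .
\end{equation}
Fix $t>88R/\alpha$, and suppose that no $t$-move satisfies \eqref{eq-wit}.

\emph{Step 1: Virtual weights.}
Let $P$ be the orthogonal projection onto the plane of $e_1$ and $e_2$. For $Y$ with entries in $\{0,\pm e_1,\pm e_2\}$, let $\tilde\A(Y)$ be the average of
\[
t^{-1}Q^{-1}P\A\big(tQy_{\tau(1)},\dots,tQy_{\tau(N)}\big)
\]
over all permutations $\tau$ and the eight orthogonal maps $Q$ of the plane that preserve $\{\pm e_1,\pm e_2\}$. The function $a\mapsto\|a\|+\|h-a\|$ is convex, and $P$ does not increase it. Hence the response of $\tilde\A$ to any $1$-move lies in the ellipse
\[
\{a\in\R^2:\|a\|+\|h-a\|\le\sqrt{1+2\gamma}\,\|h\|\}.
\]
This ellipse has foci $0$ and $h$ and squared semi-minor axis $\gamma\|h\|^2/2$. Its support function at $v$ is therefore
\[
\tfrac12\ip hv+\sqrt{\tfrac14\ip hv^2+\tfrac\gamma2\|h\|^2\|v\|^2}.
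\]
Using $\sqrt{s^2+s'}\le s+s'/(2s)$ with $s=\|h\|^2/4$, we get
\begin{equation}\label{eq-cmp}
\ip av\le\gamma\|v\|^2\qquad\text{whenever }\ip hv=-\|h\|^2/2 .
\end{equation}

The rule $\tilde\A$ is invariant under permutations and commutes with the eight maps $Q$. So there are numbers $W_0,\dots,W_N$ such that, for $i=1,2$, it returns $W_ke_i$ when $k$ entries equal $e_i$ and the others vanish. By symmetry, $W_0=0$. Definition \ref{def-rob} gives $W_N=1$, and $W_k\le R/t$ for $k\le B$.

\emph{Step 2: Near subadditivity.}
Take disjoint groups of sizes $k,l\ge1$. Write $[p,p']$ for the tuple that equals $p$ on the first group, $p'$ on the second and $0$ elsewhere. Let $\tilde\A([e_1,e_2])=(\omega_1,\omega_2)$, and let $m\ge2$.

Apply \eqref{eq-cmp} to the move $[e_1,0]\to[e_1,e_2]$ with $v=(m,-\frac12)$, and to the move $[0,e_2]\to[e_1,e_2]$ with $v=(-\frac12,m)$. Adding the two inequalities gives
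\[
(m-\tfrac12)(\omega_1+\omega_2)\le m(W_k+W_l)+\gamma(2m^2+\tfrac12).
\]
Next apply \eqref{eq-cmp} to $[e_1,e_2]\to[e_1,e_1]$ with $v=(m-\frac12,m+\frac12)$, and to $[e_1,e_2]\to[e_2,e_2]$ with $v=(m+\frac12,m-\frac12)$. Averaging these two inequalities gives
\[
(m-\tfrac12)W_{k+l}\le m(\omega_1+\omega_2)+\gamma(2m^2+\tfrac12).
\]
With $\rho=2m/(2m-1)\ge1$, eliminating $\omega_1+\omega_2$ yields
\begin{equation}\label{eq-sub}
W_{k+l}\le\rho^2(W_k+W_l)+(\rho^2+\rho)\,\gamma\Big(2m+\frac1{2m}\Big)\le\rho^2\Big[W_k+W_l+\gamma\big(4m+\tfrac12\big)\Big].
\end{equation}

\emph{Step 3: Doubling.}
Let $T_j=\max\{W_k:0\le k\le\min(N,2^jB)\}$, so that $T_j\ge0$ and $T_0\le R/t$. For $j\ge1$, every integer between $2$ and $2^jB$ is a sum of two positive integers not exceeding $2^{j-1}B$. Use \eqref{eq-sub} with $m=(j+1)^2/2$, for which $\rho=\rho_j:=\frac{(j+1)^2}{j(j+2)}$. This gives
\[
2^{-j}T_j\le\rho_j^2\Big[2^{-(j-1)}T_{j-1}+\gamma\,2^{-j}\big(2(j+1)^2+\tfrac12\big)\Big].
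\]
Now $\prod_{j\ge1}\rho_j=2$ and $\sum_{j\ge1}2^{-j}\big(2(j+1)^2+\frac12\big)=22.5$. Hence $T_j\le4\cdot2^j(R/t+22.5\gamma)$ for all $j$. The least $j$ with $2^jB\ge N$ has $2^j<2/\alpha$, and therefore
\[
1=W_N\le T_j\le\frac{8R}{\alpha t}+\frac{180}{198}<1 .
\]
This contradiction proves \eqref{eq-wit}.

\emph{Step 4: The reversal.}
Fix a move satisfying \eqref{eq-wit}. The vectors $a$ and $a-h$ are nonzero and do not point in opposite directions, since otherwise $\|a\|+\|h-a\|=\|h\|$. Let $u$ be the unit vector bisecting the angle between them, and let $\kappa>0$ be the cosine of half that angle. Let $D$ and $\ell$ be the larger and the smaller of $\|a\|$ and $\|a-h\|$. By the law of cosines and \eqref{eq-wit},
\[
4D\ell\kappa^2=(D+\ell)^2-\|h\|^2\ge\frac{2\gamma}{1+2\gamma}(D+\ell)^2\ge\frac{\alpha D^2}{100},
\]
so $\ell\kappa^2/4\ge\theta D$. Set
\[
Y=Y^1,\qquad w=-\tfrac12\ell\kappa u,\qquad p_n=a-(y_n^1-y_n^0)\in\{a,a-h\},\qquad v_n=p_n+w .
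\]
Then $Y+V=Y^0+(a+w)$, so translation equivariance gives $\A(Y+V)=\A(Y)+w$.

We have $\ip{p_n}u=\kappa\|p_n\|\ge2\|w\|$. Adding $w$ thus removes at most half of the component of $p_n$ along $u$ and leaves the rest unchanged. Hence $\|v_n\|\le\|p_n\|\le D$ and $\ip{v_n}u\ge\kappa\|p_n\|/2>0$. It follows that
\[
\ip{v_n}w\le-\tfrac14\ell\kappa^2\|v_n\|\le-\theta D\|v_n\|.
\]
Finally, the diameter of $Y$ is at most $2t\le2\|h\|\le4D$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{t-exp}}
\emph{Lower bound.}
Take $Y$, $V$ and $w$ from Theorem \ref{t-rev}, and let $s=w/(2\theta)\neq0$. By \eqref{eq-rev},
\[
\|v_n+s\|^2=\|s\|^2+\ip{v_n}w/\theta+\|v_n\|^2\le\|s\|^2 .
\]
So from $Y$ to $Y+V+s$, every input moves by at most $\|s\|$. The output moves by $w+s=(1+2\theta)s$. Thus $\Lambda(\A)\ge1+\alpha/800$.

\emph{The trimmed mean.}
The rule $\TM$ is $B$-robust, and $\Lambda(\TM)\le\sqrt{1+2\nu}$ by Lemma \ref{l-tm}(a). For $d=1$, identity \eqref{eq-virt} gives $\Lambda(\TM)\le1$, while translation equivariance gives $\Lambda^*\ge1$.

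\emph{A rule for all $B<N/2$.}
Let $r_n$ be the radius of the smallest closed ball centered at $y_n$ that contains more than $N/2$ of the inputs, and let $r=\min_nr_n$. If $r=0$, return the point shared by a majority. Otherwise, return
\[
\A(Y)=\frac1W\sum_nw_ny_n,\qquad w_n=\max\{3r-r_n,0\},\qquad W=\sum_nw_n .
\]
This rule is $B$-robust with $R=0$. In both cases, the output is a convex combination of inputs with $r_n\le3r$. Two majorities intersect, so $\|y_n-y_m\|\le r_n+r_m$. The inputs in a ball that attains $r$ have $r_n\le2r$, so $W\ge Nr/2$.

Let $\Delta=\max_n\|y_n-y_n'\|>0$, and use primes for the quantities of $Y'$. Assume without loss of generality that $r'\le r$. Distances change by at most $2\Delta$. Hence $|r_n-r_n'|\le2\Delta$, $|r-r'|\le2\Delta$ and $|w_n-w_n'|\le8\Delta$.

Suppose first that $\Delta>r$. If $r_n\le3r$ and $r_m'\le3r'$, an index common to the two majorities gives $\|y_n-y_m'\|\le3r+\Delta+3r'\le7\Delta$. So $\|\A(Y)-\A(Y')\|\le7\Delta$.

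Suppose next that $\Delta\le r$. We have $\sum_nw_n'(y_n'-\A(Y'))=0$, also when $r'=0$. Therefore
\[
\A(Y)-\A(Y')=\frac1W\sum_nw_n(y_n-y_n')+\frac1W\sum_n(w_n-w_n')\big(y_n'-\A(Y')\big).
\]
If $w_n\ne w_n'$, then $r_n'\le3r+2\Delta\le5r$, and so $\|y_n'-\A(Y')\|\le r_n'+3r'\le8r$. The right-hand side thus has norm at most $\Delta+\frac2{Nr}\cdot N\cdot8\Delta\cdot8r=129\Delta$.

For the last inequality of the theorem, use $\sqrt{1+2\nu}\le1+2\alpha$ when $\alpha\le1/4$, and $129\le1+512\alpha$ otherwise. \hfill$\blacksquare$

\section{Proof of Theorem \ref{t-gd}}
\emph{Part (i).}
The trimmed mean commutes with translations and scalar multiples. So $x^{k+1}$ is the trimmed mean of the points $x^k-\frac1L\nabla F_{\cS_n}(x^k)$. Each of them is a $(1-\mu/L)$-Lipschitz function of $x^k$. Replacing a sample moves one of them by at most $\sigma/(LZ)$. By Lemma \ref{l-tm}(a) and (b), the distance $a_k=\|x^k-x'^k\|$ satisfies $a_0=0$ and
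\[
a_{k+1}\le(1+\nu)\Big(1-\frac\mu L\Big)a_k+\frac{\sigma}{L(N-2B)Z}.
\]
Since $\nu\le\frac\mu{2L}$, the coefficient of $a_k$ is at most $1-\frac\mu{2L}$. Summing the geometric series proves the claim.

\emph{Part (ii).}
By translating the losses, we may take $x^0=0$. Take $D$, $Y$, $V$ and $w$ from Theorem \ref{t-rev}. Translate $Y$ so that $\A(Y)=-w/2$, and hence $\A(Y+V)=w/2$. Set
\[
\hat x=\frac w{2\mu},\qquad s_n=\frac{\theta D\|v_n\|}{4\mu},\qquad\text{so that }\ip{v_n}{\hat x}\le-2s_n .
\]
Let $\varphi$ be a function on $\R$ with $\varphi'(s)=\min\{1,\max\{0,s\}\}$. Agent $n$ has two possible samples, with losses
\[
f_n^{(i)}(x)=\frac\mu2\|x\|^2+\ip{y_n}x+s_n\,\varphi\Big(i+\frac{\ip{v_n}x}{s_n}\Big),\qquad i\in\{0,1\}.
\]
The gradient is $\mu x+y_n+\beta v_n$, where the slope $\beta\in[0,1]$ is the value of $\varphi'$. Each loss is $\mu$-strongly convex, with smoothness constant at most $\mu+\|v_n\|^2/s_n\le\mu(1+4/\theta)\le L$. Any two of the $2N$ gradients differ by at most $\sigma:=6D$.

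At a point where all slopes in the dataset are $0$, the aggregated gradient is $\mu x+\A(Y)=\mu(x-\hat x)$. Where all slopes are $1$, it is $\mu(x+\hat x)$. Consider the convex set
\[
\mathcal P=\{x:\ip{v_n}x\le-s_n\text{ for all }n\}.
\]
It contains the ball of radius $\theta D/(4\mu)$ around $\hat x$. On $\mathcal P$, the slopes of both types of samples vanish. Since $\eta_k\mu\le1$ and $\sum_k\eta_k=\infty$, a run on any dataset that enters $\mathcal P$ stays there and converges to $\hat x$.

If all samples have type $0$, all slopes vanish on the segment from $0$ to $\hat x$. The run follows this segment, converges to $\hat x$, and enters $\mathcal P$. If all samples have type $1$, all slopes equal $1$ on the segment from $0$ to $-\hat x$. The run stays on this segment and never enters $\mathcal P$.

Change the $NZ$ samples from type $0$ to type $1$, one at a time. At some step, the run before the change enters $\mathcal P$ and the run after it never does. For these two runs,
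\[
\liminf_{k\to\infty}\|x^k-x'^k\|\ge\frac{\theta D}{4\mu}=\frac{\alpha\sigma}{38400\,\mu}.
\]
This proves part (ii). \hfill$\blacksquare$

\section{Proof of Theorem \ref{t-stab}}
Fix the randomness of the attack. Let $\mathcal G(U)$ be the output of the server in round $k$, as a function of the prescribed messages $U$.

Suppose that every entry of $U$ moves by at most $a$. Then the honest messages move by at most $a$, and the Byzantine ones by at most $ca$. First move the honest messages fully and the Byzantine ones a fraction $1/c$ of the way. By Lemma \ref{l-tm}(a), the output moves by at most $(1+\nu)a$. By Lemma \ref{l-tm}(b), the remaining movement adds at most $\frac{B(c-1)a}{N-2B}=(c-1)\nu a$. So $\mathcal G$ moves by at most $(1+c\nu)a$. Lemma \ref{l-tm}(b) also shows that $\mathcal G$ is $\frac{1+B\pi_n}{N-2B}$-Lipschitz in the single argument $u_n$, for $n\in\cH$.

Let $x^k$ and $x'^k$ be the runs on $\cS$ and $\cS^{(n,z)}$. Set $a_k=\|x^k-x'^k\|$ and $\epsilon_n=\frac{2(1+B\pi_n)\sigma}{\mu(N-2B)Z}$. First change $x^k$ to $x'^k$, and then replace the sample. The replacement changes $F_{\cS_n}$ by a $(\sigma/Z)$-Lipschitz function. Lemma \ref{l-prox} gives
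\[
a_{k+1}\le\frac{(1+c\nu)a_k+\lambda_k\mu\,\epsilon_n/2}{1+\lambda_k\mu}.
\]
For $k<K$ we have $\lambda_k\mu=2c\nu$, so $a_k\le\epsilon_n$ implies $a_{k+1}\le\epsilon_n$. As $a_0=0$, this gives $a_K\le\epsilon_n$. For $k\ge K$, the right-hand side is at most $\max\{(1+c\nu)a_k,\epsilon_n/2\}$. Hence $a_{K+J}\le(1+c\nu)^J\epsilon_n$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{t-opt}}
For a $\mu$-strongly convex function $G$, the Moreau envelope $x\mapsto\min_p\{G(p)+\frac1{2\lambda}\|p-x\|^2\}$ has the following standard properties \cite{bc}. It is $\frac1\lambda$-smooth and $\frac{\mu}{1+\lambda\mu}$-strongly convex, its gradient is $(x-\prox_{\lambda G}(x))/\lambda$, and it has the same minimizer and minimum as $G$. Let $M_\lambda$ be the envelope of $F_\cS$, and let $\bar M_\lambda$ be the average of the envelopes of the honest $F_{\cS_n}$. As in \cite{fedsplit}, we view averaged proximal steps as gradient descent on $\bar M_\lambda$.

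\emph{Step 1: Disagreement.}
This step holds for any $\lambda>0$, with $q=1/(1+\lambda\mu)$. Fix $x$, and set $p=\prox_{\lambda F_\cS}(x)$ and $u_n=\prox_{\lambda F_{\cS_n}}(x)$. Apply Assumption \ref{a-het} at $p$ to $g=(x-p)/\lambda\in\partial F_\cS(p)$. The function $\phi_n=F_{\cS_n}+\frac1{2\lambda}\|\cdot-x\|^2$ is $\frac1{q\lambda}$-strongly convex and has the subgradient $g_n-g$ at $p$. Hence
\[
\|u_n-p\|\le q\lambda\|g_n-g\|,\qquad 0\le\phi_n(p)-\phi_n(u_n)\le\tfrac12q\lambda\|g_n-g\|^2 .
\]
Averaging over $\cH$ gives
\begin{equation}\label{eq-dis}
\frac1H\sum_{n\in\cH}\|u_n-p\|^2\le q^2\lambda^2\delta^2,\qquad0\le M_\lambda(x)-\bar M_\lambda(x)\le\tfrac12q\lambda\delta^2 .
\end{equation}

\emph{Step 2: The first $K$ rounds.}
The honest mean is $x^k-\lambda\nabla\bar M_\lambda(x^k)$. By Lemma \ref{l-tm}(c) and \eqref{eq-dis}, the iterate $x^{k+1}$ differs from it by a vector $b^k$ with $\|b^k\|^2\le2\nu q^2\lambda^2\delta^2$. Smoothness gives
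\[
\bar M_\lambda(x^{k+1})\le\bar M_\lambda(x^k)-\frac\lambda2\|\nabla\bar M_\lambda(x^k)\|^2+\frac{\|b^k\|^2}{2\lambda}.
\]
Strong convexity gives $\|\nabla\bar M_\lambda(x)\|^2\ge2q\mu(\bar M_\lambda(x)-\min\bar M_\lambda)$, and $\min\bar M_\lambda\le F_\cS^*$ by \eqref{eq-dis}. Since $1-q\lambda\mu=q$, we obtain
\[
\bar M_\lambda(x^{k+1})-F_\cS^*\le q\big(\bar M_\lambda(x^k)-F_\cS^*\big)+\nu q^2\lambda\delta^2 .
\]
Iterate this inequality, and then use $\bar M_\lambda\le F_\cS$, \eqref{eq-dis} and $\lambda=2c\nu/\mu$. The result is
\begin{equation}\label{eq-env}
M_\lambda(x^K)-F_\cS^*\le q^K\Delta_0+\frac{q(1+c)\nu\delta^2}\mu .
\end{equation}
The left-hand side is at least $\frac{q\mu}2\|x^K-x_\cS^*\|^2$, which proves \eqref{eq-dist}.

\emph{Step 3: The last $J$ rounds.}
Now $\nu\le1$. For $k\ge K$, let $p=\prox_{\lambda_kF_\cS}(x^k)$. Lemma \ref{l-tm}(d) and \eqref{eq-dis} give $\|x^{k+1}-p\|^2\le3\lambda_k^2\delta^2$. Therefore
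\[
M_{\lambda_{k+1}}(x^{k+1})\le F_\cS(p)+\frac{\|x^{k+1}-p\|^2}{2\lambda_{k+1}}\le M_{\lambda_k}(x^k)+\frac{3\lambda_k^2\delta^2}{2\lambda_{k+1}} .
\]
By \eqref{eq-lam}, $\sum_{k\ge K}\lambda_k^2/\lambda_{k+1}=\lambda\sum_{j\ge0}2^{1-(3/2)^j/2}<5\lambda$. Write $x=x^{K+J}$ and $\lambda'=\lambda_{K+J}$. Together with \eqref{eq-env}, this yields
\[
M_{\lambda'}(x)-F_\cS^*\le q^K\Delta_0+17c\nu\delta^2/\mu .
\]
Finally, let $p=\prox_{\lambda'F_\cS}(x)$, so that $\nabla F_\cS(p)=(x-p)/\lambda'$. Smoothness and $\lambda'L\le1$ give
\[
F_\cS(x)-F_\cS^*\le F_\cS(p)-F_\cS^*+(2+\lambda'L)\frac{\|x-p\|^2}{2\lambda'}\le3\big(M_{\lambda'}(x)-F_\cS^*\big).
\]
This proves \eqref{eq-val}. The bound on $J$ follows from \eqref{eq-lam}. \hfill$\blacksquare$

\section{Proofs of Theorems \ref{t-gen} and \ref{t-low}}
For Theorem \ref{t-gen}, average the bound of Theorem \ref{t-stab} over $(n,z)$ and apply Lemma \ref{l-gen}.

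For Theorem \ref{t-low}, use $f(x;\xi)=\frac\mu2\|x\|^2-\xi\ip{e_1}x$ with $\xi\in\R$. Split the agents into a left group and a right group of size $B$, and a middle group of size $N-2B$.

(i) Give the three groups samples that all equal $-s$, $s$ and $0$, respectively, where $s^2B(N-2B)=\delta^2(N-B)^2$. Either the left or the right group may be the poisoned one, and Assumption \ref{a-het} holds in both cases. The two minimizers are $\pm\frac{Bs}{\mu(N-B)}e_1$, each of squared norm $\nu\delta^2/\mu^2$. The average of the squared distances from any output to these two points is at least this value.

(ii) Let $\Xi_n=\{\pm\sigma/2\}$. Give the left group the samples $-\sigma/2$ and the right group the samples $\sigma/2$. Change the middle samples from $-\sigma/2$ to $\sigma/2$, one at a time. At the start, the right group may be the poisoned one, so the expected output is within $\varepsilon$ of $-\frac\sigma{2\mu}e_1$. At the end, it is likewise within $\varepsilon$ of $\frac\sigma{2\mu}e_1$. One of the $(N-2B)Z$ changes therefore moves the expected output by at least $\frac{\sigma/\mu-2\varepsilon}{(N-2B)Z}$. With the left group regarded as poisoned, this is a change of one honest sample. \hfill$\blacksquare$

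\section{Useful Lemmas and Their Proofs}

\subsection{Proof of Lemma \ref{l-gen}}
Fix $(n,z)$, and set $x=\cL(\cS)$, $x'=\cL(\cS^{(n,z)})$ and $\psi=f(\cdot;\xi'_{n,z})-f(\cdot;\xi_{n,z})$. The generalization error is the average of $\E\psi(x)$ over $(n,z)$. Swapping $\xi_{n,z}$ and $\xi'_{n,z}$ preserves the joint distribution, exchanges $x$ with $x'$, and negates $\psi$. Thus
\[
|\E\psi(x)|=\tfrac12\big|\E[\psi(x)-\psi(x')]\big|\le\tfrac\sigma2\E\|x-x'\|.
\]
Averaging over $(n,z)$ completes the proof. \hfill$\blacksquare$

\subsection{Increments of the Trimmed Mean}
The next lemma gives virtual weights for the increments of the trimmed mean. Bounds of the form (c) are known; see \cite{nnm}.

\begin{lemma}\label{l-tm}
Let $Y,Y'$ be arbitrary tuples, let $p\in\R^d$, and let $\bar y$ be the mean of $(y_n)_{n\in\cH}$. Then
\begin{enumerate}[label=(\alph*)]
\item $\|\TM(Y)-\TM(Y')\|^2\le\frac1{N-2B}\sum_n\|y_n-y_n'\|^2$, and so $\Lambda(\TM)\le\sqrt{1+2\nu}\le1+\nu$;
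\item $\|\TM(Y)-\TM(Y')\|\le\frac1{N-2B}\sum_n\|y_n-y_n'\|$;
\item $\|\TM(Y)-\bar y\|^2\le\frac{2\nu}H\sum_{n\in\cH}\|y_n-p\|^2$;
\item $\|\TM(Y)-p\|^2\le\frac{1+2\nu}H\sum_{n\in\cH}\|y_n-p\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a coordinate $i$. The segment from $Y'$ to $Y$ splits into finitely many pieces, on each of which this coordinate of $\TM$ averages a fixed set of $N-2B$ inputs. Integrating along the segment gives
\begin{equation}\label{eq-virt}
[\TM(Y)-\TM(Y')]_i=\sum_nw_{n,i}[y_n-y_n']_i,\qquad0\le w_{n,i}\le\frac1{N-2B},\qquad\sum_nw_{n,i}=1 .
\end{equation}
In particular, $\sum_nw_{n,i}^2\le\frac1{N-2B}=\frac{1+2\nu}N$. The Cauchy--Schwarz inequality, summed over $i$, gives (a). Changing one input at a time in \eqref{eq-virt} gives (b).

For (d), let $Y'$ be $Y$ with its honest entries replaced by $p$. Then $\TM(Y')=p$, and (a) applies.

For (c), replace the honest entries by $\bar y$ instead. Then $\sum_n(y_n-y_n')=0$, so $w_{n,i}$ may be replaced by $w_{n,i}-1/N$ in \eqref{eq-virt}. Since $\sum_n(w_{n,i}-1/N)^2\le2\nu/N$, we get
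\[
\|\TM(Y)-\bar y\|^2\le\frac{2\nu}N\sum_{n\in\cH}\|y_n-\bar y\|^2\le\frac{2\nu}H\sum_{n\in\cH}\|y_n-p\|^2 .\qedhere
\]
\end{proof}

\subsection{Sensitivity of a Proximal Step}
\begin{lemma}\label{l-prox}
Let $G$ and $G'$ be $\mu$-strongly convex, and let $G-G'$ be $\epsilon$-Lipschitz. Then
\[
\|\prox_{\lambda G}(x)-\prox_{\lambda G'}(x')\|\le\frac{\|x-x'\|+\lambda\epsilon}{1+\lambda\mu}.
\]
\end{lemma}
\begin{proof}
Let $\phi$ and $\phi'$ be the two proximal objectives, with minimizers $p$ and $p'$. Both are $(\mu+1/\lambda)$-strongly convex, and $\phi-\phi'$ is $(\epsilon+\|x-x'\|/\lambda)$-Lipschitz. Adding their quadratic growth inequalities gives
\[
\Big(\mu+\frac1\lambda\Big)\|p-p'\|^2\le(\phi-\phi')(p')-(\phi-\phi')(p)\le\Big(\epsilon+\frac{\|x-x'\|}\lambda\Big)\|p-p'\| .\qedhere
\]
\end{proof}

\end{document}
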